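\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Iterative thresholding with convex and non-convex mixed multi-constraints: a necessary and sufficient condition for convergence}
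\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khoramian's iterative thresholding algorithm allows different exponents in $[1,2]$ on different blocks of coefficients, and sums of powers on a single block. We ask what happens when exponents below $1$ are allowed in the mixture. We prove that a constraint on an infinite block can be mixed with arbitrary finite blocks without loss of convergence if and only if its shrinkage function is real analytic at the origin. This is an arithmetic condition on the exponents. For example, a mixture of $\ell^{1/2}$ and $\ell^q$, $1\le q\le 2$, converges for all operators and data exactly when $q\in\{1,2,\frac43,\frac65,\frac87,\dots\}$. For every other $q$, including $q=\frac32$, there is an operator of finite rank and an open set of starting points from which the iterates do not converge even weakly.
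\end{abstract}

\section{Introduction}

In a linear inverse problem one has to recover $f$ from data
$$g=Kf+e,$$
where $K:\cH\to\cH'$ is a bounded linear operator between real Hilbert spaces and $e$ is noise. The discrepancy $\|Kf-g\|^2$ alone does not give a stable estimate, so one adds a constraint on the coefficients $(f_\ga)_{\ga\in\Ga}$ of $f$ in an orthonormal basis. Three functionals of this kind are
\begin{align*}
&\|Kf-g\|^2+\sum_{\ga\in\Ga}w_\ga|f_\ga|^p,\\
&\|Kf-g\|^2+\sum_i\sum_{\ga\in\Ga_i}w_\ga|f_\ga|^{p_i},\\
&\|Kf-g\|^2+\sum_{\ga\in\Ga}w_\ga\big(c_1|f_\ga|^{p_1}+\dots+c_k|f_\ga|^{p_k}\big),
\end{align*}
where $\inf w_\ga>0$ and the finitely many blocks $\Ga_i$ partition $\Ga$. For exponents in $[1,2]$, Daubechies, Defrise and De Mol \cite{DDD} proved that iterative thresholding converges in norm for the first functional. Khoramian \cite{Kh} extended this to the second (\emph{mixed multi-constraints}) and to the third (\emph{multi-constraints}). All three have the form
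\begin{equation*}
\Phi(f)=\|Kf-g\|^2+\sum_i\sum_{\ga\in\Ga_i}w_\ga\,\phi_i(f_\ga),\tag{$*$}
\end{equation*}
where each $\phi_i$ is a finite positive combination of powers $|t|^p$.

Constraints are mixed in order to treat different parts of $f$ differently, and for a very sparse part it is natural to take $p<1$. With any \emph{single} exponent in $(0,2]$ the algorithm converges. Does it still converge when a convex constraint is mixed with a non-convex one?

The answer depends on the arithmetic of the convex exponents. Call $\phi(t)=\sum_jc_j|t|^{p_j}$, with $0<p_1<\dots<p_k\le2$, \emph{regular} if $p_1\le1$, or if $p_1>1$ and
$$\frac1{p_1-1},\quad\frac{p_2-1}{p_1-1},\quad\dots,\quad\frac{p_k-1}{p_1-1}\quad\text{are odd integers}.$$
Equivalently, the shrinkage function of $\phi$ is real analytic at $0$. We prove the following.
\begin{itemize}
\item[A)] If all infinite blocks carry regular constraints, the iterates converge in norm for every $K$ with $\|K\|<1$, every $g$ and every starting point (Theorem \ref{conv}).
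\item[B)] Every other constraint fails when it is mixed with finitely many coefficients of exponents $\frac12$ and $\frac43$. The operator has finite rank, the weights are equal, and an open set of starting points gives iterates with no weak limit (Theorems \ref{div} and \ref{iff}).
\item[C)] Two exponents suffice. For rational $p\in(0,1)$ and $q\in[1,2]$, the mixture of $\ell^p$ and $\ell^q$ always converges if and only if $q=1$ or $q/(q-1)$ is an even integer (Corollary \ref{two}).
\end{itemize}
Statement C also holds for irrational $p$, except that we do not decide the case where $q/(q-1)$ is an odd integer.

The closest earlier results are the following.
\begin{itemize}
\item[\cite{BLR}] Bredies, Lorenz and Reiterer proved convergence in $\ell^2$ for one rational exponent $p<1$, under spectral and injectivity assumptions on $K$. Hu, Li, Meng and Yang \cite{HLMY} removed these restrictions. In that setting the iterates eventually lie in a finite-dimensional space. With a block of exponent $q>1$ they need not.
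\item[\cite{ABS}] Attouch, Bolte and Svaiter derived convergence in finite dimensions from the Kurdyka--\L ojasiewicz inequality. The Hilbert space version \cite{FGP} takes this inequality as a hypothesis. The difficulty of verifying it for varying exponents is noted in \cite{GLR}.
\item[\cite{NP}] Naumova and Peter studied an alternating algorithm in which a non-convex constraint is combined with $\beta\|v\|_q^q+\eps\|v\|_2^2$, $q\ge2$. Kereta, Maly and Naumova \cite{KMN} treated $q=2$ in finite dimensions and proposed an extension to Hilbert spaces.
\end{itemize}

We use several ideas from elsewhere. Spiral valleys are the classical cause of non-convergence of gradient flows \cite{AMA}; our task is to realize one with a prescribed constraint and a linear operator. The dual functional is in the spirit of Toland \cite{To}, and the elimination of infinitely many variables follows Simon \cite{Si}. Lemma \ref{quad} adapts the sampling and duality method of \cite{CR,Lu}. The exceptional role of even exponents in integrals of powers of affine functions is familiar from \cite{Ru}.

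Section 2 contains the convergence and divergence theorems. Section 3 applies them to the problems considered in \cite{Kh}.

\section{Iterative thresholding with convex and non-convex mixed multi-constraints}

We identify $\cH$ with $\ell^2(\Ga)$. The letters $c,C$ denote positive constants which may change from line to line.

\subsection{The algorithm and its shrinkage functions}

A \emph{constraint} is a function $\phi(t)=\sum_{j=1}^kc_j|t|^{p_j}$ with $c_j>0$ and $0<p_1<\dots<p_k\le2$. Its \emph{shrinkage function} assigns to $h\in\BR$ a minimizer $S_\phi(h)$ of $(t-h)^2+\phi(t)$. Ties may be broken arbitrarily. If $p_1>1$, we write $\phi^*$ for the convex conjugate of $\phi$.

\begin{lemma}\label{scalar}
A) If $p_1\le1$, then $S_\phi$ vanishes near $0$. If $p_1<1$ and $w_0>0$, the nonzero values of the functions $S_{w\phi}$, $w\ge w_0$, are bounded away from $0$.

B) If $p_1>1$, then $\phi^*\in C^2(\BR)$ and $\phi^*(0)=(\phi^*)'(0)=0$. If $\phi$ is regular, $\phi^*$ is real analytic. Otherwise
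\begin{equation}\label{expansion}
\phi^*(\chi)=\Pi(\chi)+c_*|\chi|^\sigma+\cR(\chi),
\end{equation}
where $\sigma>2$ is not an even integer, $c_*\ne0$, and $\Pi$ is an even polynomial of degree less than $\sigma$ with $\Pi(0)=0$. For some $\sigma'>\sigma$ we have $|\cR^{(j)}(\chi)|\le C_j|\chi|^{\sigma'-j}$ for all $j\ge0$ and $0<|\chi|\le1$.

C) $\phi$ is regular if and only if $S_\phi$ is real analytic near $0$.
\end{lemma}

\begin{proof}
A) A minimizer $t$ lies between $0$ and $h$. If $t\ne0$ and $|h|\le1$, then $2|h-t|=|\phi'(t)|\ge c_1p_1$, which is impossible for small $h$. A nonzero minimizer for $w\phi$ also satisfies $\phi''(t)\ge-2/w_0$, whereas $\phi''(t)\to-\infty$ as $t\to0$ if $p_1<1$.

B) The function $(\phi^*)'$ is the inverse of $\phi'$. It is odd, and analytic away from $0$. Put $n_0=1/(p_1-1)\ge1$ and $n_j=(p_j-1)/(p_1-1)$. For $\chi=\phi'(t)>0$ write $t^{p_1-1}=\chi\Theta$. Then $\sum_jc_jp_j\chi^{n_j-1}\Theta^{n_j}=1$. By the implicit function theorem, for small $\chi>0$,
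$$(\phi^*)'(\chi)=\chi^{n_0}\,\Theta(\chi^{n_2-1},\dots,\chi^{n_k-1})^{n_0},$$
where $\Theta$ is analytic at $0$, $\Theta(0)>0$, and all first partial derivatives of $\Theta$ at $0$ are nonzero.

If all the $n_j$ are odd integers, the right side is an odd analytic function. If $n_0$ is not an odd integer, take $\sigma=n_0+1$. In the remaining case let $n_j$ be the first of $n_2,\dots,n_k$ that is not an odd integer. In the expansion of $\Theta^{n_0}$ all exponents below $n_j-1$ are even, and $\chi^{n_j-1}$ comes from a single linear term. Hence we can take $\sigma=n_0+n_j$. The bounds on $\cR$ follow by termwise differentiation.

C) For $p_1\le1$ use A. For $p_1>1$, the map $\chi\mapsto(\phi^*)'(\chi)+\chi/2$ is a $C^1$ diffeomorphism with inverse $h\mapsto2(h-S_\phi(h))$. One of them is analytic at $0$ exactly when the other is.
\end{proof}

\begin{definition}\label{alg}
Let $\Phi$ be as in $(*)$, with $\|K\|<1$ and $\inf w_\ga>0$. Put $\phi_\ga=w_\ga\phi_i$ for $\ga\in\Ga_i$. Given $f^0\in\cH$, define
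$$f^n_\ga=S_{\phi_\ga}\big((f^{n-1}+K^*(g-Kf^{n-1}))_\ga\big).$$
We write $\xi^n=g-Kf^n$ and $d_n=\|f^n-f^{n-1}\|$.
\end{definition}

As in \cite{DDD,Kh}, expanding the squares shows that $f^n$ minimizes the surrogate functional $\Phi(f)+\|f-f^{n-1}\|^2-\|K(f-f^{n-1})\|^2$. Comparison with $f=0$ gives $\Phi(f^1)<\infty$, and comparison with $f=f^{n-1}$ gives
\begin{equation}\label{descent}
\Phi(f^n)+(1-\|K\|^2)\,d_n^2\le\Phi(f^{n-1}).
\end{equation}
Hence $d_n\to0$. Since all exponents are at most $2$, the sequence $(f^n)$ is bounded. The vector $\chi^n=2K^*\xi^{n-1}+2(f^{n-1}-f^n)$ satisfies
\begin{equation}\label{subgrad}
\|\chi^n-2K^*\xi^n\|\le2d_n,\qquad\chi^n_\ga=\phi_\ga'(f^n_\ga)\ \text{ if }f^n_\ga\ne0,
\end{equation}
and $\chi^n_\ga\in\partial\phi_\ga(f^n_\ga)$ whenever $\phi_\ga$ is convex.

\subsection{Strong convergence for regular constraints}

\begin{lemma}\label{support}
In the blocks whose smallest exponent is at most $1$, all $f^n$ with $n$ large are supported in one finite set.
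\end{lemma}

\begin{proof}
Write $f^n=u^n+v^n$, where $u^n$ lies in the blocks with $p_1<1$ and $v^n$ in the other, convex, blocks. By Lemma \ref{scalar}A and $d_n\to0$, the support of $u^n$ is finite and eventually constant. So $(u^n)$ is relatively compact. Monotonicity of the subdifferential and \eqref{subgrad} give
$$0\le\ip{\chi^n-\chi^m}{v^n-v^m}\le2\ip{\xi^n-\xi^m}{K(v^n-v^m)}+C(d_n+d_m).$$
Since $K(v^n-v^m)=-(\xi^n-\xi^m)-K(u^n-u^m)$, we obtain
$$\|\xi^n-\xi^m\|^2\le C(\|u^n-u^m\|+d_n+d_m).$$
Therefore $(\xi^n)$ is relatively compact, and so is $(\chi^n)$. In a block with $p_1=1$, $f^n_\ga\ne0$ implies $|\chi^n_\ga|\ge c$. By compactness, only finitely many $\ga$ satisfy this for some $n$.
\end{proof}

We use two published results. The real field with restricted analytic functions and all real powers is a polynomially bounded o-minimal structure \cite{Mi}. If $h$ is a $C^1$ function on a bounded open subset of $\BR^m$, definable in such a structure, then there is $\theta\in[\frac12,1)$ with
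\begin{equation}\label{KL}
|h|^\theta\le C|\nabla h|\quad\text{wherever $|h|$ is sufficiently small};
\end{equation}
see \cite{Ku}.

\begin{theorem}[Strong convergence]\label{conv}
Suppose that $\phi_i$ is regular for every infinite block $\Ga_i$. Then $\sum_nd_n<\infty$ for all $K$, $g$, $f^0$ as in Definition \ref{alg}. In particular, $(f^n)$ converges in norm.
\end{theorem}

\begin{proof}
Let $\Ga'$ be the union of the infinite blocks with $p_1>1$. By Lemma \ref{support} there is a finite set $F$, disjoint from $\Ga'$, such that $f^n=(x^n,v^n)\in\BR^F\times\ell^2(\Ga')$ for large $n$. Write $K(x,v)=Ax+Bv$.

Put $P(\chi)=\sum_{\ga\in\Ga'}\phi_\ga^*(\chi_\ga)$, where $\phi_\ga^*(\chi_\ga)=w_\ga\phi_i^*(\chi_\ga/w_\ga)$. By Lemma \ref{scalar}B, the terms extend holomorphically to a complex neighbourhood of any real ball of $\ell^2(\Ga')$, and they are bounded there by $C|\chi_\ga|^2$. Thus $P$ is convex and real analytic, and its second derivative is bounded on bounded sets. Define
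$$\mathcal D(x,\xi)=2\ip{\xi}{g-Ax}-\|\xi\|^2-P(2B^*\xi).$$
The Hessian of $\mathcal D$ in $\xi$ is at most $-2I$. So $\mathcal D(x,\cdot)$ has a unique maximizer $\xi(x)$, which is analytic in $x$ by the implicit function theorem. The function $m(x)=\mathcal D(x,\xi(x))$ is therefore analytic on $\BR^F$, and $\nabla m(x)=-2A^*\xi(x)$. Put
$$\Psi(x)=m(x)+\sum_{\ga\in F}\phi_\ga(x_\ga).$$

Let $\bar\chi^n=2B^*\xi^n$. Since $v^n=\nabla P(\chi^n|_{\Ga'})$, \eqref{subgrad} gives
$$\nabla_\xi\mathcal D(x^n,\xi^n)=2B\big(v^n-\nabla P(\bar\chi^n)\big)=O(d_n).$$
By strong concavity, $\xi^n-\xi(x^n)=O(d_n)$ and $m(x^n)-\mathcal D(x^n,\xi^n)=O(d_n^2)$. Moreover,
$$\|\xi^n\|^2+\sum_{\Ga'}\phi_\ga(v^n_\ga)-\mathcal D(x^n,\xi^n)=\sum_{\Ga'}\big[\phi_\ga^*(\bar\chi^n_\ga)-\phi_\ga^*(\chi^n_\ga)-v^n_\ga(\bar\chi^n_\ga-\chi^n_\ga)\big]=O(d_n^2).$$
Consequently
\begin{equation}\label{reduced}
\Phi(f^n)-\Psi(x^n)=O(d_n^2),\qquad\partial_\ga\Psi(x^n)=O(d_n)\ \text{ whenever }x^n_\ga\ne0.
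\end{equation}

Let $\Phi_\infty=\lim\Phi(f^n)$ and $e_n=\Phi(f^n)-\Phi_\infty$. Divide a bounded open box containing all the $x^n$ according to the signs $+,0,-$ of the coordinates. Each piece is open in a coordinate subspace, and \eqref{KL} applies to $\Psi-\Phi_\infty$ on it. If the piece $\{0\}$ is visited infinitely often, then $\Psi(0)=\Phi_\infty$. There are finitely many pieces, so \eqref{reduced} gives $e_n^\theta\le Cd_n$ for large $n$, with one $\theta\in[\frac12,1)$.

If some $e_n$ vanishes, the sequence is eventually constant. Otherwise \eqref{descent} and concavity of $t^{1-\theta}$ give
$$d_{n+1}^2\le C(e_n-e_{n+1})\le Cd_n\big(e_n^{1-\theta}-e_{n+1}^{1-\theta}\big).$$
Hence $2d_{n+1}\le d_n+C(e_n^{1-\theta}-e_{n+1}^{1-\theta})$, and summation completes the proof.
\end{proof}

\subsection{A dual functional with a spiral valley}

For the rest of Section 2, fix a constraint $\phi$ that is not regular. Let $\sigma$ be as in \eqref{expansion}, and put $D=\lfloor\sigma\rfloor+1$. Fix also $0<p<1<q<2$, put $a=p/(1-p)$ and $s=q/(q-1)>2$, and assume that
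\begin{equation}\label{pq}
s\notin\BN\quad\text{or}\quad p\text{ is rational}.
\end{equation}
The exponents $p$ and $q$ will produce a surface of local minimizers. The constraint $\phi$ will add a valley which winds towards a curve on this surface. We begin with the valley.

For $X=\rho(\cos\theta,\sin\theta)\in\BR^2$ and $N\in(\sigma,\sigma+2)$, put
$$\psi_0(X)=\rho^N\big(1+\delta+\cos(2\theta+\log\rho)\big),\qquad\delta=e^{-\pi(\sigma+3)}.$$
The linear vector field $\sL=\rho\partial_\rho-\frac12\partial_\theta$ satisfies $\sL\psi_0=N\psi_0$.

\begin{lemma}\label{spiral}
There are $N\in(\sigma,\sigma+2)$, $\kappa>0$ and linear forms $\ell_j(t,X)$ on $\BR\times\BR^2$ with square summable norms such that, near $(t,X)=(1,0)$,
$$\sum_j\phi^*(\ell_j(t,X))=T(t,X)-\psi(t,X),$$
where

A) $T$ is smooth and is a polynomial of degree at most $D$ in $X$. The coefficients of $T(1,\cdot)$ can be made as small as we wish.

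B) $\psi$ is $C^1$, and $|\psi-\kappa\psi_0|\le\frac1{10}\kappa\psi_0$, $\ \sL\psi\ge\kappa\psi_0$, $\ |\nabla\psi|\le C\rho^{N-1}$.
\end{lemma}

\begin{proof}
\emph{Step 1: an integral.} Let $m=\lceil\sigma\rceil$, and let $k(v)$ be $|1+v|^\sigma+|1-v|^\sigma$ minus its Taylor polynomial of degree $m$ at $0$. Then
\begin{equation}\label{kbound}
|k(v)|+|vk'(v)|\le C\min(|v|^m,|v|^{m+1}),\qquad k=0\text{ on }[-1,1]\text{ if $\sigma$ is odd}.
\end{equation}
So $\mathcal M(z)=\int_0^\infty k(v)v^{-z-1}dv$ converges for $m<\Re z<m+1$, and for all $\Re z>m$ if $\sigma$ is odd. Split the integral at $1$ and continue both parts meromorphically. The two contributions of each subtracted monomial cancel, and three beta integrals remain:
\begin{align*}
\mathcal M(z)&=\mathrm B(\sigma+1,-z)+\mathrm B(\sigma+1,z-\sigma)+\mathrm B(-z,z-\sigma)\\
&=-\frac4\pi\,\Gamma(\sigma+1)\Gamma(-z)\Gamma(z-\sigma)\,\sin\frac{\pi\sigma}2\,\cos\frac{\pi z}2\,\cos\frac{\pi(z-\sigma)}2 .
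\end{align*}
The second line follows from the reflection formula. Since $\sigma$ is not even, $\mathcal M$ has no zeros off the real axis. If $\sigma\notin\BN$, it changes sign at $\sigma+1$.

For $\Re z>0$ the integrals $I_l(z)=\int_0^\pi|\cos\vartheta|^ze^{2il\vartheta}d\vartheta$, $l=0,1$, do not vanish, because $I_0(z)=\mathrm B(\frac12,\frac{z+1}2)$ and $I_1(z)=\frac z{z+2}I_0(z)$. For a complex number $b$ with $|b|\le1$, consider the positive measure
$$d\mu=\big(1+\Re(be^{2i\vartheta}\la^i)\big)\,d\vartheta\,\frac{d\la}\la\quad\text{on }[0,\pi]\times(0,\infty).$$
With $\omega=(\cos\vartheta,\sin\vartheta)$ we get
$$W(X):=c_*\int\la^Nk\big(\ip\omega X/\la\big)\,d\mu=\rho^N\big(A_0+\Re(bA_1e^{2i\theta}\rho^i)\big),$$
where $A_l=c_*\mathcal M(N+il)I_l(N+il)$.

If $\sigma\notin\BN$, choose $N\in(m,m+1)$ near $\sigma+1$ with $-|A_1|\le A_0<0$, and put $\kappa_0=-A_0/(1+\delta)$. If $\sigma$ is odd, put $N=\sigma+1$ and $\kappa_0=|A_1|$. In both cases take $b=-\kappa_0/A_1$. Then $W+\kappa_0\psi_0$ is zero in the first case, and a multiple of the polynomial $\rho^D$ in the second. In both cases $D\le N<D+1$.

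\emph{Step 2: discretization.} The measure $\mu$ is invariant under $\la\mapsto e^{-2\pi}\la$. On the period $e^{-2\pi}<\la\le1$, replace it by a Riemann sum with masses $\mu_l>0$ at points $(\vartheta_l,\la_l)$. Repeat this on the other periods. With $\la_{jl}=e^{-2\pi j}\la_l$, we obtain
$$\widetilde W(X)=c_*\sum_{j\in\BZ}\sum_l\mu_l\la_{jl}^N\,k\big(\ip{\omega_l}X/\la_{jl}\big).$$
By \eqref{kbound}, the series in $j$ converges in $C^1$ on the annulus $e^{-2\pi}\le\rho\le1$, uniformly over all Riemann sums. Both $W$ and $\widetilde W$ are multiplied by $e^{-2\pi N}$ when $X$ is multiplied by $e^{-2\pi}$. So, for any $\eps_1>0$, a fine enough sum gives
$$|\widetilde W-W|+\rho|\nabla(\widetilde W-W)|\le\eps_1\rho^N\quad\text{for all }X.$$
As $\rho\to0$, the terms with $j<0$ contribute $o(\rho^N)$, with gradient $o(\rho^{N-1})$. The subtracted Taylor polynomials with $j\ge0$ have a convergent sum, since $N>m$.

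\emph{Step 3: the constraint $\phi$.} For $j\ge0$ and small $\beta>0$, take the forms
$$\ell^\pm_{jl}(t,X)=\beta(\mu_l\la_{jl}^N)^{1/\sigma}\big(t\pm\ip{\omega_l}X/\la_{jl}\big).$$
Their norms decay geometrically in $j$, since $N>\sigma$. Insert them into \eqref{expansion}. The term $\Pi$ contributes a polynomial. By Step 2, the term $c_*|\chi|^\sigma$ contributes $\beta^\sigma t^\sigma\widetilde W(X/t)$, a polynomial in $X$ with smooth coefficients, and an error $o(\rho^N)$ with gradient $o(\rho^{N-1})$.

For the term $\cR$, decrease $\sigma'$ so that $\sigma'\le D$ and $N':=N\sigma'/\sigma<D+1$. Subtract from $\cR(\ell^\pm_{jl})$ its Taylor polynomial of degree $D$ in $X$. The coefficients of this polynomial, and each of their $t$-derivatives, are $O(\la_{jl}^{N'-D})$, hence summable. The remainder, its $t$-derivative, and $\rho$ times its $X$-gradient are bounded by
$$C\la_{jl}^{N'}\min\big((\rho/\la_{jl})^D,(\rho/\la_{jl})^{D+1}\big).$$
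These bounds sum to $O(\rho^{N'})=o(\rho^N)$.

Collect all the polynomial terms in $T$, including the one coming from $W+\kappa_0\psi_0$. Their coefficients are $O(\beta^2)$, which proves A. Since $\psi_0\ge\delta\rho^N$ and $\sL\psi_0=N\psi_0$, part B holds with $\kappa=\beta^\sigma\kappa_0$ if $\eps_1$ is small.
\end{proof}

A \emph{ridge sum} on $\BR^m$ is a function $U(r)=\sum_j|\beta_j+\ip{b_j}r|^s$ with $\sum_j(\beta_j^2+|b_j|^2)<\infty$. The next lemma prescribes a ridge sum exactly along the unit sphere.

Let $\mathbb B=\{b\in\BR^m:|b|<\frac12\}$. A \emph{density} is a function $\varpi(b)=\varpi_0(b)(\frac14-|b|^2)^{ms}$ with $\varpi_0$ continuous and positive on $\overline{\mathbb B}$. Put
$$U_\varpi(r)=\int_{\mathbb B}(1+\ip br)^s\varpi(b)\,db,\qquad|r|<2.$$
If $s\in\BN$, let $\cG$ be the space of polynomials of degree at most $s$, with any norm. Otherwise let $\cG$ be the space of power series $G=\sum G_\alpha r^\alpha$ with $\|G\|=\sum|G_\alpha|L^{|\alpha|}<\infty$, where $L>2$ is a sufficiently large constant depending on $m$ and $s$.

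\begin{lemma}\label{quad}
Let $\varpi$ be a density. For every sufficiently small $G\in\cG$ there is a ridge sum $U$, smooth in $|r|<2$, such that $U-U_\varpi-G$ and its derivatives of order at most $2$ vanish on $|r|=1$. If $s\in\BN$, we can take $U$ to be a finite sum with $U=U_\varpi+G$ in $|r|<2$.
\end{lemma}

\begin{proof}
Let $\Lambda$ range over the finite linear combinations of evaluations of derivatives of order at most $2$ at points of the unit sphere. If $s\in\BN$, allow all points with $|r|<2$. Put $F(b)=\Lambda[(1+\ip b\cdot)^s]$.

All these functions $F$ solve one elliptic equation with polynomial coefficients near $\overline{\mathbb B}$. For $s\in\BN$, a power of the Laplacian will do. Otherwise let
$$\mathcal L_\la=\sum_j\partial_{b_j}^2-(\la-1-b\cdot\nabla_b)(\la-b\cdot\nabla_b).$$
This operator is elliptic in $|b|<1$, and
$$\mathcal L_\la(1+\ip br)^\la=\la(\la-1)(|r|^2-1)(1+\ip br)^{\la-2}.$$
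Since $\Lambda$ annihilates multiples of $(|r|^2-1)^3$, we get $\mathcal L_{s-4}\mathcal L_{s-2}\mathcal L_sF=0$.

Write $\partial(b)=\dist(b,\partial\mathbb B)$. The interior estimates and the analyticity estimates for elliptic equations \cite[Ch.~VII]{Ho} give, with $C$ independent of $F$,
\begin{equation}\label{ell}
\sup_{B(b,\partial(b)/4)}|\nabla F|\le\frac C{\partial(b)^{m+1}}\int_{B(b,\partial(b)/2)}|F|,\qquad|\partial^\alpha F(0)|\le C^{|\alpha|+1}|\alpha|!\int_{|b|<1/4}|F|.
\end{equation}
Now $\partial^\alpha F(0)=s(s-1)\cdots(s-|\alpha|+1)\Lambda[r^\alpha]$. The numerical factor has modulus at least $c2^{-|\alpha|}|\alpha|!$ if $s\notin\BN$, and is nonzero for $|\alpha|\le s$ if $s\in\BN$. Hence, for $L$ large,
$$|\Lambda G|\le C\|G\|\int|F|\varpi.$$

By subdividing Whitney cubes, partition $\mathbb B$ into cubes $E_j$ with centres $b_j$ and diameters comparable to $\eta\,\partial(b_j)$. Put $\varpi_j=\int_{E_j}\varpi$. On each ball $B(b,\partial(b)/2)$ the density varies by a bounded factor. So the first estimate in \eqref{ell} and Fubini's theorem give
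$$\sum_j\int_{E_j}|F-F(b_j)|\varpi\le C\eta\int|F|\varpi.$$
For small $\eta$ and small $\|G\|$, it follows that
$$\Big|\Lambda(U_\varpi+G)-\sum_j\varpi_jF(b_j)\Big|\le\frac12\int|F|\varpi\le\sum_j\varpi_j|F(b_j)|\quad\text{for all }\Lambda.$$
The Hahn--Banach theorem in weighted $\ell^1$ gives numbers $\theta_j\in[-1,1]$ such that
$$\Lambda(U_\varpi+G)=\sum_j(1+\theta_j)\varpi_jF(b_j)\quad\text{for all }\Lambda.$$
Take $U=\sum_j(1+\theta_j)\varpi_j|1+\ip{b_j}r|^s$. This is a ridge sum, because $\varpi_j^{2/s}\le C\partial(b_j)^{2m}\le C|E_j|$. If $s\in\BN$, the functions $(1+\ip br)^s$, $b\in\overline{\mathbb B}$, form a compact subset of a finite-dimensional space, and Carath\'eodory's theorem reduces the sum to a finite one.
\end{proof}

Write $x=(X,Y)\in\BR^2\times\BR^2$. For integer $s$, Lemma \ref{quad} supplies only polynomials. We compensate for this with additional variables.

\begin{lemma}\label{lift}
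Let $a$ be rational. Let $\mathcal F$ be the span of the functions $x_i$ and $(1+x_i)^{-a}$, $1\le i\le4$, and the polynomials of degree at most $D$ in $X$. There is a vector $\mathbf q(x,z)$ of quadratic forms such that, near the origin on the manifold $V=\{z=\mathbf q(x,z)\}$, every $F\in\mathcal F$ agrees with an affine function of $(x,z)$, and agrees in value and gradient with a polynomial of degree at most $3$.
\end{lemma}

\begin{proof}
Let $k$ be the denominator of $a$, and put $1+x_i=\theta_i^k$. Then $\mathcal F$ is spanned by monomials $\theta^\mu$, $\mu\in\BZ^4$, with $|\mu|_1\le L_0$ for some $L_0\ge k$. Introduce a variable $v_l$ for each $l\in\BZ^4$ with $0<|l|_1\le2L_0$. Put $v_0=1$ and $x_i=v_{k\mathbf e_i}-1$. Let $V$ be the manifold parametrized by $v_l=\theta^l$, $\theta\in(0,\infty)^4$.

For each $l\notin\{0,\mathbf e_1,\dots,\mathbf e_4\}$ choose $i$ with $l_i\ne0$, and put
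$$\cQ_l=v_l-v_{\mathbf e_i}v_{l-\mathbf e_i}\ \text{ if }l_i>0,\qquad\cQ_l=v_{\mathbf e_i}v_l-v_{l+\mathbf e_i}\ \text{ if }l_i<0.$$
The equations $\cQ_l=0$ determine the $v_l$ recursively in $|l|_1$. So they define $V$, and their differentials are independent along $V$.

Let $F=\prod_i(1+x_i)^{\mu_i/k}$ be one of the spanning functions. Then $F-v_\mu$ vanishes on $V$ and involves only variables with $|l|_1\le L_0$. Hence $d(F-v_\mu)=\sum_{|l|_1\le L_0}\la_l(\theta)\,d\cQ_l$ along $V$, with unique coefficients $\la_l$. The scaling $v_l\mapsto\theta^lv_l$ multiplies $F-v_\mu$ by $\theta^\mu$, and multiplies $\cQ_l$ by some $\theta^{l'}$ with $|l'|_1\le L_0$. Therefore $\la_l=\alpha_l\theta^{\mu-l'}$ with constants $\alpha_l$. The required polynomial is $v_\mu+\sum\alpha_lv_{\mu-l'}\cQ_l$.

Finally, complete $x$ to affine coordinates $(x,z)$ centred at the point $\theta=(1,1,1,1)$, so that the tangent space of $V$ there is $z=0$. The linear parts of the $\cQ_l$ then form a basis of the linear forms in $z$. Linear combinations of the $\cQ_l$ give the equations $z=\mathbf q(x,z)$.
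\end{proof}

We can now construct the surface. Put
$$\Delta(x)=\det(X,Y),\qquad R(x)=\frac2{a(a+1)\eps^2}\sum_{i=1}^4(1+\eps x_i)^{-a}.$$

\begin{lemma}\label{model}
There are $\eps\in(0,\frac12)$, a space $\BR^m$ whose first four coordinates are $x$, a smooth graph $\Sigma\subset\BR^m$ over $\{|x|<2\}$, a smooth function $\nu(x)$ and a positive definite quadratic form $E$ on $\BR^m$ with the following properties.

A) $M=\{r\in\Sigma:\nu=\Delta=0\}$ is a compact surface along which $d\nu$ and $d\Delta$ are independent. The set $M_0=M\cap\{X=0\}$ is a nonempty curve on which $Y\cdot\nabla_Y\nu\ne0$.

B) $R$, $E$ and all polynomials of degree at most $D$ in $X$ agree on $M$ with affine functions.

C) For every sufficiently small polynomial $T_1(X)$ of degree at most $D$, there are an affine function $A$ and a ridge sum $U$, smooth near $M$, such that
$$J=R-E-A-U-T_1$$
vanishes with its gradient on $M$, and $J\ge c(\nu^2+\Delta^2)$ on $\Sigma$ near $M$. The sum $U$ is finite if $s\in\BN$. It contains the four terms $c'|1+\eps x_i|^s$ for some $c'>0$.
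\end{lemma}

\begin{proof}
Let $R_\eps=|x|^2+O(\eps)$ be $R$ minus its affine Taylor polynomial at $0$. We first choose a graph $V_\eps=\{z=z(x)\}$ in a space with coordinates $y=(x,z)$. We write $F_1\equiv F_2$ if $F_1-F_2$ vanishes with its gradient on $V_\eps$.

If $s\notin\BN$, put
$$z(x)=\eps\big(R_\eps(x),(X^\alpha)_{2\le|\alpha|\le D}\big),\qquad G_\eps=R_\eps-|y|^2+|z-z(x)|^2,\qquad\widehat T=T_1.$$

If $s\in\BN$, then $a$ is rational by \eqref{pq}. Let $P$ be the cubic that Lemma \ref{lift} associates with $R_1$. Its Taylor polynomial of degree $2$ is $|x|^2+|z|^2-B(z)$ for some quadratic form $B$. Hence
$$P+B(z-\mathbf q(y))=|y|^2+P_3(y)+P_4(y),\qquad P_4=B(\mathbf q),$$
with $P_3$ a cubic form. Put $V_\eps=\eps^{-1}V=\{z=\eps\mathbf q(y)\}$ and $G_\eps=\eps P_3+\eps^2P_4$. Let $\widehat T$ be a cubic with $\widehat T\equiv T_1$, depending linearly on $T_1$.

In both cases, since $R_\eps(x)=\eps^{-2}R_1(\eps x)$, we have
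\begin{equation}\label{congr}
R_\eps\equiv|y|^2+G_\eps,\qquad T_1\equiv\widehat T.
\end{equation}
Also, $R$ and the polynomials in part B are affine on $V_\eps$, and $z(x)=O(\eps)$ in $C^1$ on $|x|\le2$. Put $\nu=|y|^2-1$, regarded on $V_\eps$ as a function of $x$. For $\eps=0$, the gradients of $\nu$ and $\Delta$ are nonzero and orthogonal on $\{\nu=\Delta=0\}$, and $Y\cdot\nabla_Y\nu=2$ on $\{\nu=0,X=0\}$. So A holds for small $\eps$.

We now add further variables $\zeta$ and put $r=(y,\zeta)$.

\emph{Case 1: $s\ne3$.} Let $\zeta\in\BR$. Average $(1+\ip br)^s$ over $b=\beta(\omega,1)$, where $\omega$ is uniform on the unit sphere of the $y$-space and $\beta>0$ is small. The result is
$$\sum_{j\ge0}\binom s{2j}\mu_{2j}\,(\beta^2|y|^2)^j(1+\beta\zeta)^{s-2j},$$
where $\mu_{2j}$ is the mean of $\omega_1^{2j}$. In the variables $(\beta^2|y|^2,\beta\zeta)$, its Hessian determinant at the origin is
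$$\tfrac1{12}s^2(s-1)^2(s-2)\big[(s-3)\mu_4-3(s-2)\mu_2^2\big],$$
which is negative because $\mu_4<3\mu_2^2$.

Fix a small $\beta$, and approximate this measure weakly by a density $\varpi$ that is invariant under rotations of $y$. Then $U_\varpi=\Omega(\nu,\zeta)$, where $\Omega_\nu(0,0)>0$ and the Hessian of $\Omega$ at $(0,0)$ is negative in some direction $(1,\la)$. Multiply $\varpi$ by a constant so that $\Omega_\nu(0,0)=1-\eta$, with $\eta>0$ small, and put $E=\eta|r|^2$. Up to an affine function,
$$E+U_\varpi=|y|^2-W(\nu,\zeta),\qquad W=O(\nu^2+\zeta^2),\quad W(\nu,\la\nu)\ge c\nu^2\text{ for small }\nu.$$
We have $\|G_\eps\|=O(\eps)$ in $\cG$. So, for small $\eps$ and then small $T_1$, Lemma \ref{quad} applies to $G=G_\eps-\eps^2\Delta^2-\widehat T$. With a suitable $A$, \eqref{congr} gives
$$J=W(\nu,\zeta)+\eps^2\Delta^2+O\big(|z-z(x)|^2\big)+O\big(\big||r|^2-1\big|^3\big).$$
Take $\Sigma=\{z=z(x),\ \zeta=\la\nu\}$. Then $J$ has the required properties, and $E=\eta$ on $M$.

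\emph{Case 2: $s=3$.} Now $\cG$ contains no quartics. For large $C_0$, the form $C_0|y|^4-P_4+\Delta^2$ is a positive definite quadratic form in the products $y_iy_j$. So it equals $|\mathbf h(y)|^2$ for a vector $\mathbf h$ of quadratic forms. Let $\zeta$ have as many components as $\mathbf h$, and put
$$H=|y|^2+G_\eps-\eps^2\Delta^2-\eps^2C_0\nu^2+|\zeta-\eps\mathbf h(y)|^2.$$
The quartic terms cancel, so $H$ is a cubic, and $H=|r|^2+O(\eps)$.

Take $\Sigma=\{z=z(x),\ \zeta=\eps\mathbf h(y)\}$. On $M$ we have $|\zeta|^2=\eps^2C_0-B(z)$. Therefore
$$E=\eta\big(C_1|y|^2+|\zeta|^2+B(z)\big)$$
is constant on $M$, and it is positive definite for large $C_1$. Choose a radial density with $U_\varpi=\mathrm{const}+|r|^2$. For small $\eta$, $\eps$ and $T_1$, Lemma \ref{quad} applies to $G=H-|r|^2-E-\widehat T$. With a suitable $A$ we obtain
$$J=\eps^2(\Delta^2+C_0\nu^2)-|\zeta-\eps\mathbf h(y)|^2+O\big(|z-z(x)|^2\big),$$
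as required.

For the last assertion of C, subtract $c'\sum_i(1+\eps x_i)^s$ from $G$, with $c'$ small, before applying Lemma \ref{quad}. Then add these four terms to $U$.
\end{proof}

Let $\Ga_1=\{1,2,3,4\}$ carry the constraint $|t|^p$, let $\Ga_2$ carry $|t|^q$, and let $\Ga_3$ carry $\phi$, all with weight $1$. For $\ga\in\Ga_1$ and $\chi>0$, define
$$\phi_\ga^*(\chi)=-(1-p)(\chi/p)^{-a}.$$
This is the Legendre transform of $u^p$ on $u>0$: if $\chi=pu^{p-1}$, then $\phi_\ga^*(\chi)=\chi u-u^p$ and $(\phi_\ga^*)'(\chi)=u$. We write $\xi=(t,r)\in\BR\times\BR^m$ and $\rho=|X|$, and we place $\Sigma$, $M$ and $M_0$ in the hyperplane $t=1$.

\begin{proposition}\label{dual}
There are an inner product on $\cH'=\BR\times\BR^m$, a bounded operator $K:\ell^2(\Ga_1\cup\Ga_2\cup\Ga_3)\to\cH'$, a vector $g\in\cH'$ and a number $\Phi_*$ such that
$$\cJ(\xi)=2\ip g\xi-\|\xi\|^2-\sum_\ga\phi_\ga^*\big(2(K^*\xi)_\ga\big)-\Phi_*$$
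has the following properties in a neighbourhood of $M_0$.

A) $\cJ=0$ on $M_0$ and $\cJ>0$ on $\Sigma\setminus M_0$. On $M$ we have $\cJ=O(\rho^N)$ and $\nabla\cJ=O(\rho^{N-1})$.

B) $\dist(\xi,M)\le C(|\nabla\cJ|+\rho^{N-1})$ and $|\cJ-\kappa\psi_0|\le\frac15\kappa\psi_0+C|\nabla\cJ|^2$.

C) All critical points of $\cJ$ lie on $M_0$.

The block $\Ga_2$ is finite if $s\in\BN$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{model}, and then Lemma \ref{spiral} with $T_1=T(1,\cdot)$ small enough. Define
\begin{align*}
\cJ_0(t,r)&=t^{-a}R(x/t)-Q(t,r)-t^sU(r/t)-T(t,X),\\
Q(t,r)&=E(r)+A(r)+(t-1)A_1(r)+\mu(t-1)^2,
\end{align*}
where the affine function $A_1$ and the number $\mu$ are still to be chosen. At $t=1$ we have $\cJ_0=J$. On $M$, the function $U$ has the same value and gradient as $R-E-A-T_1$. Hence, on $M$,
$$\partial_t\cJ_0=-(a+s)R+(s-2)E+(s-r\cdot\nabla)(A+T_1)-\partial_tT-A_1.$$
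By Lemma \ref{model}B we can choose $A_1$ so that this vanishes. Then $\cJ_0$ and its full gradient vanish on $M$.

For large $\mu$ the quadratic part of $Q$ is positive definite. Use it as the squared norm of $\cH'$, so that $Q=\|\xi\|^2-2\ip g\xi+\Phi_*$. Define the coordinates of $2K^*\xi$ as follows:
\begin{itemize}
\item on $\Ga_1$, a common positive multiple of the forms $t+\eps x_i$, chosen so that $-\sum_{\Ga_1}\phi_\ga^*=t^{-a}R(x/t)$;
\item on $\Ga_2$, a common positive multiple of the forms $\beta_jt+\ip{b_j}r$ of $U$, chosen so that $\sum_{\Ga_2}\phi_\ga^*=t^sU(r/t)$;
\item on $\Ga_3$, the forms $\ell_j(t,X)$ of Lemma \ref{spiral}.
\end{itemize}
These forms have square summable norms, so $K$ is bounded. By construction,
$$\cJ=\cJ_0+\psi.$$
Part A now follows from Lemmas \ref{spiral}B and \ref{model}C.

B) Consider the Hessian of $\cJ_0$ at a point of $M_0$. Along the directions that leave the four forms $t+\eps x_i$ unchanged, $\cJ$ is strongly concave. Since $\psi=O(\rho^N)$ and $N>2$, the Hessian is negative definite on this subspace, which has dimension $m-3$. By Lemma \ref{model} it is positive definite on a plane tangent to $\Sigma$. As $\dim\cH'=m+1$, its kernel has dimension at most $2$, and so equals the tangent plane of $M$. Therefore, near $M_0$,
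$$\dist(\xi,M)\le C|\nabla\cJ_0|\le C(|\nabla\cJ|+\rho^{N-1}),\qquad|\cJ_0|\le C\dist(\xi,M)^2.$$
Since $\rho^{2N-2}=o(\psi_0)$, this proves B.

C) Regard $\sL$ as a $2\times2$ matrix. Near $M_0$, consider the vector field
$$\sZ=(\sL X,\ \sL Y+\alpha(x)Y)$$
in the $x$-space, where the smooth function $\alpha$ is chosen so that $\sZ\nu=0$. This is possible by Lemma \ref{model}A. We also have $\sZ\Delta=(\operatorname{tr}\sL+\alpha)\Delta$. Lift $\sZ$ to $\Sigma$, and extend it to $\cH'$ as a function of $x$ alone. It is tangent to $M$, so $\sZ\cJ_0=O(\dist(\xi,M)^2)$. It has no $t$-component, so $\sZ\psi=\sL\psi\ge c\rho^N$.

At a critical point of $\cJ$, part B gives $\dist(\xi,M)\le C\rho^{N-1}$. Hence $c\rho^N\le C\rho^{2N-2}$. Near $M_0$ this forces $\rho=0$, and then $\xi\in M_0$.
\end{proof}

\subsection{A divergence theorem}

\begin{theorem}[Divergence]\label{div}
Let $\phi$ be a constraint that is not regular, and let $0<p<1<q<2$ satisfy \eqref{pq}. There is a functional $(*)$ with equal weights and an operator of finite rank and norm less than $1$ such that

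A) four coefficients carry $|t|^p$, one block carries $|t|^q$, and the remaining block carries $\phi$. The block with $|t|^q$ is finite if $q/(q-1)\in\BN$;

B) for every $f^0$ in a nonempty open subset of $\cH$, the sequence $(Kf^n)$ does not converge. In particular, $(f^n)$ has no weak limit.
\end{theorem}

\begin{proof}
Let $\Phi$ be the functional with the data of Proposition \ref{dual}. We apply the algorithm to $\tau\Phi$ for a small $\tau>0$, that is, to $\sqrt\tau K$, $\sqrt\tau g$ and the weights $\tau$. It reads
$$f^n_\ga=S_{\tau\phi_\ga}\big((f^{n-1}+\tau K^*\xi^{n-1})_\ga\big),\qquad\xi^n=g-Kf^n.$$
The estimates \eqref{descent} and \eqref{subgrad} hold for $\Phi$ with constants depending on $\tau$.

For $\xi$ near $M_0$, put $\chi=2K^*\xi$ and $f[\xi]_\ga=(\phi_\ga^*)'(\chi_\ga)$. Direct calculation gives, for every $f$,
\begin{gather}
\nabla\cJ(\xi)=2\big(g-Kf[\xi]-\xi\big),\label{gradJ}\\
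\Phi(f)-\Phi_*=\cJ(\xi)+\|g-Kf-\xi\|^2+\sum_\ga\big[\phi_\ga(f_\ga)+\phi_\ga^*(\chi_\ga)-\chi_\ga f_\ga\big].\label{gap}
\end{gather}
A bracket in \eqref{gap} vanishes if $f_\ga=f[\xi]_\ga$, and is nonnegative if $\ga\notin\Ga_1$.

\emph{Step 1: the iterates are trapped.} The map $u(\xi)=f[\xi]|_{\Ga_1}$ is a diffeomorphism of $\Sigma$ onto an open subset of $(0,\infty)^4$. Let $O$ be a relatively compact open neighbourhood of $M_0$ in $\Sigma$ on whose closure Proposition \ref{dual}A holds. For $0<\eta\le1$ put
$$\mathcal N_\eta=\{f:\ f|_{\Ga_1}\in u(O),\ \Phi(f)<\Phi_*+\eta\}.$$
If $f\in\mathcal N_\eta$ and $f|_{\Ga_1}=u(\xi)$ with $\xi\in O$, then \eqref{gap} gives
$$\eta>\Phi(f)-\Phi_*\ge\cJ(\xi)+\|g-Kf-\xi\|^2\ge0.$$
So, as $\eta\to0$, the vector $f|_{\Ga_1}$ approaches $u(M_0)$ and $g-Kf$ approaches $M_0$, uniformly on $\mathcal N_\eta$.

For $\ga\in\Ga_1$ we have $|S_{\tau\phi_\ga}(h)-h|^2\le\tau|h|^p$. Thus one step from $\mathcal N_1$ moves $f|_{\Ga_1}$ by $O(\sqrt\tau)$. Fix $\tau$ so small that $\tau\|K\|^2<1$ and this displacement is less than half the distance from $u(M_0)$ to the complement of $u(O)$. For small $\tau$, the function $(v-h)^2+\tau|v|^p$ is also strictly convex near each relevant $h$, so $S_{\tau\phi_\ga}$ is single-valued and continuous there. By \eqref{descent}, $\mathcal N_\eta$ is invariant for all small $\eta$. From now on $\eta$ is small and $f^1\in\mathcal N_\eta$.

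\emph{Step 2: the energy follows $\psi_0$.} Let $X^n,Y^n$ be the components of $\xi^n$. Put $\rho_n=|X^n|$ and $e_n=\Phi(f^n)-\Phi_*\ge0$. Let $n\ge2$. Since $f^n_\ga=(\phi_\ga^*)'(\chi^n_\ga)$, formulas \eqref{subgrad}, \eqref{gradJ}, \eqref{gap} and Taylor's formula give
$$|\nabla\cJ(\xi^n)|\le Cd_n,\qquad|e_n-\cJ(\xi^n)|\le Cd_n^2.$$
By Proposition \ref{dual}B,
\begin{equation}\label{track}
\dist(\xi^n,M)\le C(d_n+\rho_n^{N-1}),\qquad|e_n-\kappa\psi_0(X^n)|\le\tfrac15\kappa\psi_0(X^n)+C_1d_n^2.
\end{equation}
Call $n\ge2$ \emph{slow} if $C_1d_n^2\le e_n/4$. At a slow index,
\begin{equation}\label{slow}
\tfrac12\kappa\psi_0(X^n)\le e_n\le2\kappa\psi_0(X^n).
\end{equation}
At any other index, \eqref{descent} gives $e_n\le C(e_{n-1}-e_n)$, so $e_n\le\vartheta e_{n-1}$ with a fixed $\vartheta<1$. Also $d_j\le C\sqrt{e_{j-1}}$ for all $j\ge2$. If $n'$ is the first slow index after $n$, with $n'=\infty$ if there is none, summing a geometric series gives
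\begin{equation}\label{jump}
|X^j-X^n|\le C_2\sqrt{e_n}\qquad\text{for all finite $j$ with }n\le j\le n'.
\end{equation}

\emph{Step 3: the starting points.} We require
\begin{equation}\label{start}
f^1\in\mathcal N_\eta,\qquad C_2\sqrt{e_1}<\rho_1.
\end{equation}
Take $f^0=f[\xi]$, where $\xi\in M\setminus M_0$ has small $\rho$. By \eqref{gradJ}, \eqref{gap} and Proposition \ref{dual}A, we have $\xi^0-\xi=O(\rho^{N-1})$ and $e_0=O(\rho^N)$. Hence $e_1=O(\rho^N)$, $d_1=O(\rho^{N/2})$ and $\rho_1=\rho(1+o(1))$. Since $N>2$, \eqref{start} holds.

Near this starting point, $f^1$ depends continuously on $f^0$. So does $\Phi(f^1)$, because for the convex constraints the function $h\mapsto\phi_\ga(S_{\tau\phi_\ga}(h))$ has derivative at most $2|h|/\tau$ in modulus. Therefore \eqref{start} holds on an open set of starting points.

\emph{Step 4: there is no limit.} Assume \eqref{start}, and suppose that $\xi^n$ converges. Its limit is a critical point of $\cJ$, so it lies on $M_0$. Thus $\rho_n\to0$ and $Y^n\to Y^\infty\ne0$.

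If $C_2\sqrt{e_n}<\rho_n$, then \eqref{jump} and $\rho_j\to0$ show that $n'$ is finite and $\rho_{n'}>0$. By \eqref{slow}, $C_2\sqrt{e_{n'}}\le C\rho_{n'}^{N/2}<\rho_{n'}$, since $\eta$ is small. By induction there are infinitely many slow indices, and $\rho_n>0$ at each of them. Along the slow indices, $\log\rho_n\to-\infty$, and its increments tend to $0$ by \eqref{jump}.

At a slow index $d_n=O(\rho_n^{N/2})$. Since $\Delta$ vanishes on $M$, \eqref{track} gives $\det(X^n,Y^n)=o(\rho_n)$. So the line through $X^n$ converges to the line through $Y^\infty$. In polar coordinates this says that $e^{2i\theta_n}$ converges to some $e^{2i\theta_\infty}$ along the slow indices.

For a large integer $j$, let $n\le\bar n$ be the first slow indices at which $2\theta_\infty+\log\rho$ falls below $-(2j-1)\pi$ and $-2j\pi$, respectively. As $j\to\infty$,
$$\psi_0(X^n)=(\delta+o(1))\rho_n^N,\qquad\psi_0(X^{\bar n})=(2+\delta+o(1))e^{-\pi N}\rho_n^N.$$
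Since $e_{\bar n}\le e_n$, \eqref{slow} gives $e^{-\pi N}\le2\delta$. This contradicts $N<\sigma+2$ and $\delta=e^{-\pi(\sigma+3)}$.
\end{proof}

\section{Outcomes for particular minimization problems}

We now return to the three types of problem treated in \cite{Kh}.

\subsection{Two exponents and multi-frame representations}

\begin{corollary}\label{two}
Let $0<p<1\le q\le2$, and consider
$$\Phi(f)=\|Kf-g\|^2+\sum_{\ga\in\Ga_1}w_\ga|f_\ga|^p+\sum_{\ga\in\Ga_2}w_\ga|f_\ga|^q.$$

A) If $q=1$ or $q/(q-1)$ is an even integer, the iterates always converge in norm.

B) Let $q>1$. If $q/(q-1)$ is not an integer, or if it is odd and $p$ is rational, weak convergence can fail on an open set of starting points. This happens with $|\Ga_1|=4$, equal weights and $K$ of finite rank.
\end{corollary}

\begin{proof}
Part A is a case of Theorem \ref{conv}. For B, apply Theorem \ref{div} with $\phi=|t|^q$ and merge the two convex blocks.
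\end{proof}

Theorem \ref{conv} needs neither injectivity nor compactness. It therefore applies, after normalization, to the multi-frame operator $K(v^1,\dots,v^k)=\sum_iAF_i^*v^i$, where the $F_i$ are frame operators and $A$ is bounded. The iterates converge whenever each frame is given an exponent in $(0,1]\cup\{2,\frac43,\frac65,\dots\}$.

\subsection{Decomposition with mixed penalties}

Consider the functional
\begin{equation}\label{uv}
\|K(u+v)-g\|^2+\alpha\sum_\ga|u_\ga|^p+\beta\sum_\ga|v_\ga|^q,\qquad\|K\|^2<\tfrac12.
\end{equation}
It has the form $(*)$ on $\cH\times\cH$, and the algorithm updates $u$ and $v$ simultaneously. Here both blocks see the same operator, but this does not restore convergence.

\begin{corollary}
Under the hypothesis of Corollary \ref{two}A, the iterates $(u^n,v^n)$ for \eqref{uv} always converge in norm. Under the hypothesis of Corollary \ref{two}B, there are $K$, $g$, $\alpha$, $\beta$ and a starting point for which $u^n+v^n$ has no weak limit.
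\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{conv}. For the second, use the example of Corollary \ref{two}B. By the last assertion of Lemma \ref{model}C, four columns of the convex block are a common positive multiple of the four columns of $\Ga_1$. Multiplying all columns of the convex block by $\la>0$, and its weight by $\la^q$, changes neither $\cJ$ nor the proof of Theorem \ref{div}. So we may assume that these columns coincide.

In \eqref{uv}, take the operator of the convex block, and let $u^0$ be supported on these four indices. At every other index the argument of the shrinkage function for $u$ is $O(\tau)$. But $|S_{\tau|\cdot|^p}(h)|\le|h|$, and a nonzero value has modulus at least $(\tau p(1-p)/2)^{1/(2-p)}$. Since $1/(2-p)<1$, these coefficients remain zero for small $\tau$. The iteration is therefore the divergent one of Theorem \ref{div}.
\end{proof}

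\subsection{The criterion for multi-constraints}

\begin{theorem}\label{iff}
For a constraint $\phi$, the following are equivalent.

A) $S_\phi$ is real analytic near $0$.

B) $\phi$ is regular.

C) For every functional $(*)$ whose infinite blocks all carry $\phi$, and every starting point, the iterates of Definition \ref{alg} converge in norm.

D) The same holds with weak convergence.
\end{theorem}

\begin{proof}
A and B are equivalent by Lemma \ref{scalar}C. Theorem \ref{conv} shows that B implies C, and C implies D. If B fails, Theorem \ref{div} with $p=\frac12$ and $q=\frac43$ contradicts D, since the only infinite block then carries $\phi$.
\end{proof}

The criterion separates the two ways of combining constraints introduced in \cite{Kh}. The constraints $|t|^{6/5}$ and $|t|^{4/3}$ are regular and may be used on different blocks, but their sum on one block is not regular. Conversely, $|t|^{8/5}$ is not regular, while $\eps|t|^{6/5}+|t|^{8/5}$ is regular for every $\eps>0$. Strong convexity of the convex block is not enough, since $|t|^{3/2}+t^2$ is not regular. Finally, Theorem \ref{conv} places no condition on finite blocks, so every finite-dimensional truncation of our examples converges.

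\end{document}
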